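# Proximal mediation analysis under necessary and sufficient exclusion restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxies of an unmeasured confounder are usually baseline covariates, and it can be hard to argue that they have no effect on a mediator. The proximal mediation formula of Dukes, Shpitser and Tchetgen Tchetgen requires this of both proxies. We determine exactly which direct effects two conditionally independent proxies may have. With one mediator, each proxy may affect any one of the treatment, mediator and outcome, provided that they do not affect the same one. This is a special case of a criterion that covers any number of mediators and binary treatments, and exclusion restrictions that hold in only some treatment arms. When the criterion holds, we identify the mediation functional for a confounder of any type, under completeness and existence of bridge functions. For a confounder with finite support, completeness suffices. When the criterion fails, identification fails even for binary variables and complete proxies. We also construct multiply robust estimators.

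## 1 Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) split the effect of a treatment $A$ on an outcome $Y$ into a part that passes through a mediator $M$ and a part that does not. Both depend on the mediation functional $E[Y\{1,M(0)\}]$. Building on Miao et al. (2018), Dukes et al. (2023, Theorem 2.1) identified this functional when an unmeasured variable $U$ confounds $A$, $M$ and $Y$. They use a proxy $Z$ that may affect $A$ and a proxy $W$ that may affect $Y$.

Their theorem excludes any effect of either proxy on $M$. In their application to job training, for instance, a participant's expectations about the programme serve as a proxy, and later employment is the mediator. Their result for randomised trials lets $Z$ affect $M$, but there the treatment is unconfounded. For observational studies they suggested collecting separate proxies for each bridge function, and left the question open.

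The same exclusion is kept in extensions to population intervention effects, path-specific effects and stochastic interventions (Bai et al., 2025, 2026a,b). Two recent papers allow an edge between a proxy and the mediator for other estimands. Zhang et al. (2026) study interventional effects with a hidden treatment-induced confounder. Guo et al. (2026, Theorem 3.8), whose result is the closest to ours, identify a front-door functional, in which the treatment mechanism is retained rather than removed. The proximal ID algorithm (Shpitser et al., 2023) gives sufficient conditions for identifying interventional distributions in general graphs. Another line of work recovers the whole latent law (Hu and Schennach, 2008; Kuroki and Pearl, 2014; Allman et al., 2015; Deaner, 2023). It needs a third variable whose distribution differs between any two values of $U$. We make no such assumption.

We give what is, to our knowledge, the first necessary and sufficient condition on the exclusion restrictions in proximal mediation analysis. Theorem 2.1 is an identification formula that contains those of Dukes et al. (2023) and Bai et al. (2026a), and allows proxies to affect mediators. Theorem 2.2 shows that it covers every pattern of exclusions under which two complete proxies guarantee identification. Corollary 2.3 lists the patterns for a single mediator, and Theorem 2.4 settles what further proxies can add for categorical variables. Estimation is treated in Section 3. Proofs are in the Appendix.

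## 2 Nonparametric proximal identification

### 2.1 Preliminaries

Measured baseline covariates $X$ are suppressed: all assumptions and equations are conditional on $X$, and final formulae are averaged over $X$. The confounder $U$ and the baseline proxies $Z,W$ are followed by observed variables $V_1,\dots,V_N$. Here $V_N=Y$ is real valued, every other $V_j$ is a binary treatment or a mediator, and $V_1$ is a treatment. The mediators, in order, are $M_1,\dots,M_K$. They have conditional densities with respect to $\sigma$-finite measures with product $\nu$, and $m=(m_1,\dots,m_K)$ denotes their values. All state spaces are standard Borel.

A *mechanism* is a pair $c=(j,\alpha)$, where $\alpha$ assigns a value to each treatment among $V_1,\dots,V_j$. Condition on $(U,Z,W)=(u,z,w)$ and on $V_1,\dots,V_{j-1}$ taking the values given by $\alpha$ and $m$. For $j<N$, let $k_c(u,z,w;m)$ be the conditional probability or density of $V_j$ at the value given by $\alpha$ or $m$. For $j=N$, let it be the conditional mean of $Y$.

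The *history* $[c]$ consists of $c$ and the mechanisms of $V_1,\dots,V_{j-1}$ obtained by restricting $\alpha$. The empty set is also a history. The *depth* of a history is the number of mediators in it, and a history is *terminal* if it reaches $Y$.

A *target* $T$ is a set containing one mechanism for each mediator and one for $Y$. Run the structural equations of the mediators and of $Y$ in order, each with the treatment values of its mechanism in $T$ and the mediator values already generated. Call the result $Y^*$. Our estimand is $\psi=E(Y^*)$. Total effects, natural effects, and path-specific effects without a recanting witness (Avin et al., 2005) are contrasts of such means. From now on all mechanisms and histories are taken within $\mathcal C=\bigcup_{c\in T}[c]$. Those outside $\mathcal C$ are unrestricted.

**Example 1** (Single mediator). Let $(V_1,V_2,V_3)=(A,M,Y)$, and write $A^a,M^a,Y^a$ for the mechanisms in arm $a$. The target $T=\{M^0,Y^1\}$ gives $\psi=E[Y\{1,M(0)\}]$. Here $[M^a]=\{A^a,M^a\}$ and $[Y^1]=\{A^1,M^1,Y^1\}$.

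**Assumption 1** (Structural model). Each $V_j$ is a function of $(V_1,\dots,V_{j-1},U,Z,W)$ and an error. The errors are independent of each other and of $(U,Z,W)$. Both $Y$ and $Y^*$ are integrable.

**Assumption 2** (Positivity). For every treatment or mediator mechanism $c$, we have $k_c>0$ almost surely, for almost every $m$.

**Assumption 3** (Proxies). $Z\perp\!\!\!\perp W\mid U$. For known sets $C_Z,C_W\subseteq\mathcal C$, the function $k_c$ is free of $z$ unless $c\in C_Z$, and free of $w$ unless $c\in C_W$.

We call $(C_Z,C_W)$ a *configuration*. Two mechanisms that give complementary probabilities of one treatment, such as $A^0$ and $A^1$, are placed in a set together or not at all.

Assumption 1 gives the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016)

$$
\psi=\int E\Big\{\prod_{c\in T}k_c(U,Z,W;m)\Big\}\,d\nu(m). \tag{1}
$$

For a history $s$, define the measure

$$
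P_s(B;m)=E\Big[\mathbb 1\{(Z,W)\in B\}\prod_{c\in s}k_c(U,Z,W;m)\Big]. \tag{2}
$$

This is the law of $(Z,W)$ jointly with the treatment and mediator values in $s$, weighted by $Y$ if $s$ is terminal. The observed law therefore determines it for almost every $m$.

Conditioning on a non-terminal history $t$ means conditioning on its treatment and mediator values. A proxy $S$ is *complete at* $t$ if, for almost every $m$, any $g(U)$ that is integrable given $t$ and satisfies $E\{g(U)\mid S,t\}=0$ vanishes almost surely.

### 2.2 A general proximal mediation formula

Without unmeasured confounding, the integrand of the mediation formula is a ratio of products of observed densities and regressions. We replace these factors by the measures $P_s$, which act like matrices and need not commute. The exclusion restrictions then decide which orderings of the factors are valid. Let $1_s$ be the indicator function of $s\subseteq\mathcal C$.

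**Definition 1.** A *route* is a sequence of histories $(s_0;t_1,s_1;\dots;t_r,s_r)$, with no $t_i$ terminal, such that

$$
\sum_{i=0}^r1_{s_i}-\sum_{i=1}^r1_{t_i}=1_T, \tag{R1}
$$

$$
t_i\cap C_Z=s_{i-1}\cap C_Z,\qquad t_i\cap C_W=s_i\cap C_W\qquad(i=1,\dots,r). \tag{R2}
$$

A mediator may be integrated out once the route no longer uses it. Choose integers $K=d_0\ge d_1\ge\dots\ge d_r\ge d_{r+1}=0$ such that, for $1\le i\le r$, the depths of $t_i$ and $s_i$ are at most $d_i$. One can always take $d_1=\dots=d_r=K$. Let $I_i$ denote integration over those $m_l$ with $d_i<l\le d_{i-1}$; it is the identity if there are none.

Set $h_0=1$. Measurable functions $h_i(w,m_1,\dots,m_{d_i})$, $i=1,\dots,r$, are *bridge functions* for the route if, for almost every $(m_1,\dots,m_{d_i})$,

$$
\int_{\{z\in B\}}h_i\,dP_{t_i}=I_i\int_{\{z\in B\}}h_{i-1}\,dP_{s_{i-1}}\qquad\text{for all measurable }B. \tag{3}
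$$

We require both sides of (3), and $\int h_r\,dP_{s_r}$, to converge absolutely for almost every value of the remaining mediators. At the terminal history this is meant with $|Y|$ in place of $Y$. These conditions involve only the observed law.

**Theorem 2.1.** *Let Assumptions 1–3 hold with $C_Z\cap C_W=\emptyset$. Suppose that a route has bridge functions $h_1,\dots,h_r$, and that $Z$ is complete at $t_1,\dots,t_r$. Then*

$$
\psi=I_{r+1}\int h_r\,dP_{s_r}. \tag{4}
$$

The confounder, proxies and mediators may be continuous, and the bridge functions need not be unique. Suppose that the proxies and mediators are categorical, and view $P_s$ as a matrix with rows indexed by $z$ and columns by $w$. If the $P_{t_i}$ are invertible, (4) becomes

$$
\psi=\sum_m\mathbf 1^{\top}P_{s_r}P_{t_r}^{-1}P_{s_{r-1}}\cdots P_{t_1}^{-1}P_{s_0}\mathbf 1 .
$$

Each step of the proof uses the completeness argument of Miao et al. (2018). Kuroki and Pearl (2014) observed that a ratio of two such matrices can represent multiplication by a function of $U$. Related products of observable quantities appear in Tennenholtz et al. (2020) and Mazaheri et al. (2025). What is new here is the rule (R2) for ordering the factors, and the fact that it exhausts the identified configurations.

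### 2.3 Necessary and sufficient exclusion restrictions

**Definition 2.** A configuration is *admissible* if

- (A1) $C_Z\cap C_W=\emptyset$;
- (A2) for each $S\in\{Z,W\}$ there is a history $\sigma_S$ with $C_S\cap T=C_S\cap\sigma_S$.

Condition (A2) says that each proxy enters the counterfactual world through the same mechanisms as it enters some observable history. It resembles the recanting district criterion of Shpitser (2013), with the proxies in the role of hidden variables and $U$ treated as observed.

As usual, $\psi$ is *identified* in a class of models if any two models in the class with the same observed law have the same $\psi$.

**Theorem 2.2.** *For every target and configuration, the following are equivalent.*

*(a) The configuration is admissible.*

*(b) $C_Z\cap C_W=\emptyset$ and a route exists.*

*(c) $\psi$ is identified in the class of models satisfying Assumptions 1–3 in which $U$ has finite support of unknown size, and both proxies are complete at every non-terminal history.*

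*(d) $\psi$ is identified in the subclass in which all variables are binary and have a strictly positive joint law.*

*Under (b), every route has bridge functions with $d_1=\dots=d_r=K$ in every model of the class in (c).*

Thus Theorem 2.1 supplies a formula for every admissible configuration. In the counterexamples for the other configurations, every non-terminal $P_t$ is invertible. Assuming that bridge equations have solutions therefore cannot restore identification.

### 2.4 Natural direct and indirect effects

Return to Example 1, and write $A$ for the pair $A^0,A^1$.

**Corollary 2.3.** *A configuration is admissible for $E[Y\{1,M(0)\}]$ if and only if, after possibly exchanging the proxies, its two sets are contained in those of one of the following rows.*

| | $C_Z$ | $C_W$ | Route |
|---|---|---|---|
| I | $A,\ M^1$ | $Y^1$ | $([Y^1];\ [M^1],[M^0];\ [A^0],\emptyset)$ |
| II | $M^0,\ M^1$ | $Y^1$ | $([Y^1];\ [M^1],\emptyset;\ [A^0],[M^0])$ |
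| III | $M^0$ | $A,\ M^1$ | $(\emptyset;\ [M^1],[Y^1];\ [A^0],[M^0])$ |
| IV | $M^0,\ M^1$ | $A$ | $(\emptyset;\ [A^1],[Y^1];\ [M^1],[A^1];\ [A^0],[M^0])$ |

*In particular, suppose the exclusions are read from a causal diagram, so that they are the same in both arms. Then the configuration is admissible if and only if each proxy has at most one child among $A,M,Y$ and the proxies have no common child. Such diagrams are also admissible for $E\{Y(0)\}$ and $E\{Y(1)\}$.*

Below we write three of the formulae as expectations, assuming that these exist.

In row I, with $d_1=1$ and $d_2=0$, equations (3) and (4) read

$$
E\{Y-h_1(W,M)\mid Z,A=1,M\}=0, \tag{5}
$$

$$
E\{h_1(W,M)-h_2(W)\mid Z,A=0\}=0,\qquad \psi=E\{h_2(W)\}. \tag{6}
$$

This is the formula of Dukes et al. (2023), now with $Z$ allowed to affect the mediator among the treated. Remark A.1 recovers their theorem under their own assumptions. With mediators $D,M$, the route $([Y^1];[M^1],[M^0];[D^0],[D^1];[A^1],\emptyset)$ similarly gives the formula of Bai et al. (2026a, Theorem 2.1).

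Row II allows $Z\to M$ and $W\to Y$, with $U$ still confounding all of $A$, $M$ and $Y$. Keep (5), and solve for almost every $m$

$$
E\{(1-A)h_2(W,m)-h_1(W,m)\mid Z\}=0;\qquad\text{then}\quad\psi=E\{(1-A)h_2(W,M)\}. \tag{7}
$$

Row IV allows $Z\to M$ and $W\to A$. Its equations are

$$
E\{Ah_1(W)\mid Z\}=1,\qquad E\{Yh_1(W)-h_2(W,M)\mid Z,A=1,M\}=0,
$$

$$
E\{(1-A)h_3(W,m)-Ah_2(W,m)\mid Z\}=0,\qquad \psi=E\{(1-A)h_3(W,M)\}.
$$

There are 64 ways to draw arrows from $\{Z,W\}$ to $\{A,M,Y\}$, and exactly 13 are admissible. Seven of them are covered by Dukes et al. (2023), up to exchanging the proxies. In the other six a proxy causes the mediator, and no additional proxy is needed.

### 2.5 Other numbers of proxies

We next ask what additional proxies achieve. Let $S_1,\dots,S_J$ be baseline proxies that are mutually independent given $U$, and let $S_l$ enter only the mechanisms in $C_l\subseteq\mathcal C$. Consider the structural models in which all variables have finite support and a strictly positive joint law. Require each proxy to be complete at every non-terminal history, conditionally on any values of the other proxies.

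**Theorem 2.4.** *In this class, $\psi$ is not identified for any configuration when $J=1$. When $J\ge3$, it is identified if and only if $\bigcap_{l=1}^JC_l=\emptyset$.*

Sufficiency is a direct application of Kruskal (1977), in the manner of Allman et al. (2015). Necessity comes from the counterexamples for Theorem 2.2. Condition (A2) is therefore specific to two proxies.

## 3 Multiply robust estimation

Every route also yields an augmented estimating function, which extends those of Cui et al. (2024), Dukes et al. (2023) and Bai et al. (2026a). Set $q_{r+1}=1$. For $i=r,\dots,1$, let $q_i(z,m_1,\dots,m_{d_i})$ solve, for almost every value of the mediators,

$$
\int_{\{w\in B\}}q_i\,dP_{t_i}=\int_{\{w\in B\}}q_{i+1}\,dP_{s_i}\qquad\text{for all measurable }B. \tag{8}
$$

For a history $s$ of depth $l\le d$ and a function $f(z,w,m_1,\dots,m_d)$, define the statistic

$$
b_s^d(f)=\mathbb 1(\text{the treatments agree with }s)\int f(Z,W,M_1,\dots,M_l,m_{l+1},\dots,m_d)\,d\nu(m_{l+1},\dots,m_d),
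$$

multiplied by $Y$ if $s$ is terminal. Write $b_i=b_{s_i}^{d_i}$ and $b_i'=b_{t_i}^{d_i}$, and put

$$
\phi(h,q)=\sum_{i=0}^rb_i(q_{i+1}h_i)-\sum_{i=1}^rb_i'(q_ih_i).
$$

In row II, for example,

$$
\phi=Aq_1(Z,M)\{Y-h_1(W,M)\}+\int q_2(Z,m)\{h_1(W,m)-(1-A)h_2(W,m)\}\,d\nu(m)+(1-A)h_2(W,M).
$$

**Theorem 3.1.** *Let the conditions of Theorem 2.1 hold, and let $q_1,\dots,q_r$ solve (8). Let $\tilde h_i=h_i+\delta_i$ and $\tilde q_i=q_i+\zeta_i$ $(i=1,\dots,r)$ be working functions of the same arguments. Assume that the integrals and expectations defining each term of $E\phi$ converge absolutely, for every combination of true and working functions.*

*(Part 1) The bias is*

$$
E\phi(\tilde h,\tilde q)-\psi=\sum_{i=1}^{r-1}Eb_i(\zeta_{i+1}\delta_i)-\sum_{i=1}^rEb_i'(\zeta_i\delta_i). \tag{9}
$$

*It vanishes if, for some $l\in\{0,\dots,r\}$, we have $\tilde h_i=h_i$ for $i\le l$ and $\tilde q_i=q_i$ for $i>l$.*

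*(Part 2) Split $n$ independent observations into a fixed number of equal folds. Let $\hat\psi$ be the sample mean of $\phi(\tilde h,\tilde q)$, with the working functions for each fold fitted on the other folds. Suppose that $E\phi(h,q)^2<\infty$. Suppose also that, in each fold, $\|\phi(\tilde h,\tilde q)-\phi(h,q)\|_{L_2}=o_p(1)$ and the right side of (9) is $o_p(n^{-1/2})$. Then $\hat\psi$ is asymptotically linear with influence function $\phi(h,q)-\psi$. In particular, $n^{1/2}(\hat\psi-\psi)$ converges in distribution to $N\{0,\operatorname{var}\phi(h,q)\}$.*

A route with $r$ bridge functions thus gives $r+1$ ways to obtain an unbiased estimating function. Rows I–III are triply robust, and row IV is quadruply robust.

## 4 An example with a continuous confounder

The following exact calculation shows that the new bridge functions can exist in a continuous model, and that the choice of route matters. Let $(U,A)$ have the joint law in which $A$ is Bernoulli$(1/2)$ and $U\mid A=a\sim N(2a-1,1)$. Then $\Pr(A=0\mid U)=1/(1+e^{2U})$. With independent standard normal errors, let

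$$
Z=U+e_1,\qquad W=U+e_2,\qquad M=\lambda Z+e_3,\qquad Y=M+W+e_4 .
$$

The treatment has no effect, $\psi=0$, and the model belongs to row II. Given $Z$ and $A=a$, with or without $M$, the law of $U$ is $N\{(Z+2a-1)/2,\,1/2\}$. This is a complete exponential family.

Equation (5) is solved by $h_1(w,m)=m+w$. Now take

$$
h_2(w,m)=m+w+(m+w-2)e^{2w-2}.
$$

Then $E\{h_2(W,m)\mid U\}=(m+U)(1+e^{2U})$, so $h_2$ solves the equation in (7). The resulting value is $E\{(1-A)h_2(W,M)\}=E(\lambda Z+U)=0$, which is correct.

The equation in (6) is also solvable. Since $E(2W+1\mid Z,A=0)=Z$, it is solved by $h_2(w)=\lambda(2w+1)+w$, whose mean is $\lambda$. The original proximal mediation formula therefore has bias $\lambda$, although its bridge functions exist and its completeness conditions hold.

## 5 Discussion

Theorem 2.2 concerns identification throughout a model. An inadmissible configuration may still permit identification at particular laws, for example when a third variable separates the values of $U$. For a confounder with infinite support we assume that bridge functions exist, as Dukes et al. (2023) do.

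The criterion is for baseline proxies that are independent given $U$, with no restriction on the edges among treatments, mediators and outcome. Removing such edges, as in the front-door model, is a different problem. We also make no efficiency claim. A configuration with few direct effects admits several routes, and their formulae must agree. This agreement could be used to test the exclusions or to gain precision.

## References

Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *J. Causal Inference* 3, 189–205.

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proc. IJCAI*.

Bai, Y., Cui, Y. and Sun, B. (2025). Proximal inference for indirect and intervening effects in population interventions. arXiv:2504.11848.

Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026a). Proximal path-specific inference. arXiv:2605.09462.

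Bai, Y., Sun, B. and Cui, Y. (2026b). Direct and indirect effects of stochastic interventions under unmeasured confounding. arXiv:2612.18353.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21, C1–C68.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119, 1348–1359.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Proximal mediation analysis. *Biometrika* 110, 973–987. Numbering follows arXiv:2109.11904.

Guo, H., Wen, B. Y. and Shpitser, I. (2026). Proximal identification and estimation in front-door causal structures with unobserved confounding of the mediator. arXiv:2607.10515.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

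Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18, 95–138.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101, 423–437.

Mazaheri, B., Squires, C. and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. *Proc. AISTATS*.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Pearl, J. (2001). Direct and indirect effects. *Proc. UAI*.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37, 1011–1035.

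Shpitser, I. and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Ann. Statist.* 44, 2433–2466.

Shpitser, I., Wood-Doughty, Z. and Tchetgen Tchetgen, E. (2023). The proximal ID algorithm. *J. Mach. Learn. Res.* 24.

Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *Proc. AAAI*.

Zhang, X., Shan, J. and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.

## Appendix

### Proof of Theorem 2.1

Call a mechanism *free* if it lies in neither $C_Z$ nor $C_W$. Let $F$ denote the law of $(U,Z,W)$, or a marginal or conditional of it. For $s\subseteq\mathcal C$, suppressing $m$, put

$$
L_s(u,dz)=F(dz\mid u)\prod_{c\in s\cap C_Z}k_c,\qquad
R_s(u,dw)=F(dw\mid u)\prod_{c\in s\cap C_W}k_c,\qquad
D_s(u)=\prod_{c\in s\text{ free}}k_c .
$$

Write $R_sh(u)=\int h(w)R_s(u,dw)$, and similarly for $L_s$. Since $C_Z$ and $C_W$ are disjoint, Assumption 3 turns (2) and (1) into

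$$
P_s(dz,dw)=\int L_s(u,dz)\,D_s(u)\,R_s(u,dw)\,F(du),\qquad
\psi=\iint(L_T1)\,D_T\,(R_T1)\,dF\,d\nu. \tag{10}
$$

The last integral converges absolutely because $E|Y^*|<\infty$. For non-terminal $t$, the functions $L_t1$, $D_t$ and $R_t1$ are positive almost everywhere by Assumption 2. They are finite almost everywhere because their product is a conditional density given $U$.

By (R2), the sum in (R1) telescopes to $1_{s_0}$ on $C_W$ and to $1_{s_r}$ on $C_Z$. Hence

$$
R_{s_0}=R_T,\qquad L_{s_r}=L_T,\qquad \prod_{i=0}^rD_{s_i}\Big/\prod_{i=1}^rD_{t_i}=D_T, \tag{11}
$$

where the last equality is (R1) on the free mechanisms.

Fix $i$ and a value of $(m_1,\dots,m_{d_i})$ outside the exceptional null sets. Write $t=t_i$ and $s=s_{i-1}$. By (R2), $L_s=L_t$, and this kernel does not involve the mediators integrated by $I_i$. Define

$$
\Delta=D_t\,R_th_i-I_i(D_s\,R_sh_{i-1}).
$$

Absolute convergence in (3) gives $\int|\Delta|\,(L_t1)\,dF<\infty$. By (10) and Fubini's theorem, (3) says that

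$$
\int\Delta(u)\,L_t(u,B)\,F(du)=0\qquad\text{for all }B .
$$

The law of $(U,Z)$ given $t$ is proportional to $D_t(u)\,R_t1(u)\,L_t(u,dz)\,F(du)$. Therefore $g=\Delta/(D_t\,R_t1)$ is integrable given $t$, and $E\{g(U)\mid Z,t\}=0$. Completeness and positivity give $\Delta=0$, $F$-almost everywhere. Since $R_{t_i}=R_{s_i}$ by (R2), it follows that

$$
R_{s_i}h_i=I_i\Big(\frac{D_{s_{i-1}}}{D_{t_i}}\,R_{s_{i-1}}h_{i-1}\Big)\qquad\text{for almost every }(u,m). \tag{12}
$$

Any factor indexed by $s_i$ or $t_i$ depends on $m$ only through $m_1,\dots,m_{d_i}$, so it can be moved inside $I_i\cdots I_1$. Iterating (12) and using (11) gives

$$
\int h_r\,dP_{s_r}=\int(L_{s_r}1)\,D_{s_r}\,(R_{s_r}h_r)\,dF=\int I_r\cdots I_1\{(L_T1)\,D_T\,(R_T1)\}\,dF .
$$

Apply $I_{r+1}$ to both sides. By Fubini's theorem and (10), the result is $\psi$. ∎

**Remark A.1.** The proof uses the structural equations only through (1). It therefore applies to any law of the variables for which (1) holds, including diagrams in which $A$ causes $Z$.

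The assumptions of Dukes et al. (2023) imply $W\perp\!\!\!\perp(A,M,Z)\mid U$, $Z\perp\!\!\!\perp M\mid A,U$ and $Z\perp\!\!\!\perp Y\mid A,M,U$. They also give

$$
\psi=\iint E(Y\mid u,A=1,m)\,dF(m\mid u,A=0)\,dF(u).
$$

Replacing $Y$ by $E(Y\mid U,A,M)$ changes neither this value nor the bridge equations (5)–(6). The resulting law satisfies (1) and lies in row I.

Completeness is used only for the functions $g$ in the proof. In row I these are $E(h_1-Y\mid U,A=1,M=m)$ and $E(h_2-h_1\mid U,A=0)$. They are square-integrable when $Y$ and the bridge functions are square-integrable in the arms concerned. In that case the square-integrable form of completeness used in their paper suffices.

### Proof of Theorem 2.2

**(a) implies (b).** The histories form a finite tree, in which two histories are adjacent if they differ by one mechanism. Let $y$ be the outcome mechanism in $T$. If $y\in C_S$, then $\sigma_S$ is terminal. If $y\notin C_S$, we may delete $y$ from $\sigma_S$, and so take $\sigma_S$ non-terminal.

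We build a route by walking on the tree from $s_0=\sigma_W$. Let $x$ be the left side of (R1) for the sequence built so far. To move from the current history $s$ to an adjacent history $s'$, across mechanism $c$, we append a pair $(t,s')$. Two choices respect (R2):

- If $c\notin C_Z$, we may take $t=s'$, which leaves $x$ unchanged.
- If $c\notin C_W$, we may take $t=s$, which adds $1_{s'}-1_s$ to $x$.

By default, use the second choice when $c\in C_Z$ and the first otherwise. This is possible by (A1), and it does not change $x$ at any free mechanism.

Consider in turn each free $c$ with $1_T(c)\ne1_{\sigma_W}(c)$. Walk by the shortest path to $[c]\setminus\{c\}$, move to $[c]$, and move back. Using the second choice on the outward move alone adds $1$ to $x(c)$. Using it on the return move alone subtracts $1$. So we can arrange $x(c)=1_T(c)$. Finally, walk by the shortest path to $\sigma_Z$.

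Now $x=1_T$ on the free mechanisms. By telescoping, $x=1_{\sigma_W}$ on $C_W$ and $x=1_{\sigma_Z}$ on $C_Z$. Thus (A2) gives (R1).

It remains to check that no $t_i$ is terminal. If $y\in C_W$, it is crossed only on the first move, where $t=s'$. If $y\in C_Z$, it is crossed only on the last move, where $t=s$. If $y$ is free, then $x(y)$ must be raised from $0$ to $1$, and both moves of the round trip have $t=[y]\setminus\{y\}$. In each case $t$ is non-terminal.

**(b) implies (c), and the last assertion.** Take $d_1=\dots=d_r=K$. We construct inductively bridge functions that are bounded in $w$ for almost every $m$.

Write $t=t_i$, $s=s_{i-1}$ and $p_u(w)=\Pr(U=u\mid W=w,t)$. Since $\sum_ua_up_u(W)=E(a_U\mid W,t)$, completeness of $W$ makes the $p_u$ linearly independent. Their Gram matrix $\Gamma$, given $t$, is therefore nonsingular. Moreover,

$$
E\{p_{u'}(W)\mid U=u,t\}=\Gamma_{uu'}/\Pr(U=u\mid t).
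$$

Hence there is a unique linear combination $h_i$ of the $p_u$ with

$$
E\{h_i(W,m)\mid U,t\}=\frac{D_s\,R_sh_{i-1}}{D_t\,R_t1}.
$$

The right side is finite for almost every $m$, by positivity, $E|Y|<\infty$ and the boundedness of $h_{i-1}$. The function $h_i$ is bounded in $w$, and it is jointly measurable by Cramer's rule. The left side equals $R_th_i/R_t1$, so $D_tR_th_i=D_sR_sh_{i-1}$. As $L_t=L_s$, equation (10) gives (3).

Two models with the same observed law have the same bridge functions. By Theorem 2.1 they have the same $\psi$.

**(c) implies (d).** The class in (d) is a subclass of that in (c).

**(d) implies (a).** We first reduce the problem to two mechanisms. Let $\rho=(j,\alpha)\in T$ and $\gamma=(i,\beta)\in\mathcal C$, with $i<j$. Call the pair *aligned* if $\gamma\in[\rho]\setminus T$, and *crossed* if $\gamma\in T\setminus[\rho]$.

Given functions $\pi,\mu$ of $(U,Z,W)$ with values in $(0,1)$, generate $V_1,\dots,V_N\in\{0,1\}$ from independent uniform errors as follows. Let $G$ be the event $\{V_i=\beta_i\}$ if $V_i$ is a treatment, and $\{V_i=1\}$ if it is a mediator.

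- The event $G$ has probability $\pi$ if the earlier treatments agree with $\beta$, and $1/2$ otherwise.
- The event $\{V_j=1\}$ has probability $\mu$ if the earlier treatments agree with $\alpha$ and $G$ occurs, and $1/2$ otherwise.
- If $j<N$, the event $\{Y=1\}$ has probability $1/4+V_j/2$.
- Every other variable is a fair coin.

Only $\rho$, $\gamma$ and, for a treatment, the complement of $\gamma$ depend on $(U,Z,W)$. Also, $\psi$ is a strictly increasing affine function of the counterfactual mean $E(V_j^*)$.

For an aligned pair, each probability $\Pr(V=v\mid U,Z,W)$ is a fixed linear combination of $1$, $\pi$ and $\pi\mu$. If $V_i$ is a treatment, then $E(V_j^*)=E\mu$. If it is a mediator, its target mechanism is a fair coin, and $E(V_j^*)=E\mu/2+1/4$.

For a crossed pair, no treatment sequence agrees with both $\alpha$ and $\beta$. Each probability is then a fixed linear combination of $1$, $\pi$ and $\mu$, while $E(V_j^*)=E\{\pi\mu+(1-\pi)/2\}$.

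Let $U$ be uniform on $\{-1,1\}$. Given $U$, let $Z,W\in\{-1,1\}$ be independent, each with mean $U/2$. Put $p(U)=(2+U)/4$. Let $\eta$ be $\Pr(U=u\mid Z,W)$ evaluated at $u=U$, so that for any $f$,

$$
E\{f(U)/\eta\mid Z,W\}=f(1)+f(-1). \tag{13}
$$

An inadmissible configuration falls under at least one of three cases.

*Case 1: some $\rho\in C_Z\cap C_W$ lies in $T$.* Let $\gamma$ be the mechanism of $V_1$ in $[\rho]$, so that the pair is aligned. Set

$$
\pi=p(U),\qquad \mu=\frac12+\frac{\epsilon U}{p(U)\,\eta}.
$$

By (13), $E(\pi\mid Z,W)$ and $E(\pi\mu\mid Z,W)$ do not depend on $\epsilon$, so neither does the observed law. But $E\mu=1/2-8\epsilon/3$.

*Case 2: some $\gamma\in C_Z\cap C_W$ lies outside $T$.* Since $\gamma\in\mathcal C$, there is $\rho\in T$ with $\gamma\in[\rho]$, and the pair is aligned. Set

$$
\pi=\frac12-\frac{\epsilon U}{4\eta},\qquad \mu=\frac12+\frac{U+\epsilon}{4}.
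$$

By (13), $E(\pi\mid Z,W)=1/2$ and $E\{\pi(U+\epsilon)\mid Z,W\}=E(U\mid Z,W)/2$. The observed law again does not depend on $\epsilon$. But $E\mu=1/2+\epsilon/4$.

*Case 3: (A2) fails for one proxy, say $Z$.* Then $C_Z\cap T\neq\emptyset$, since otherwise $\sigma_Z=\emptyset$ would satisfy (A2). Let $\rho$ be its latest member. As $C_Z\cap T\ne C_Z\cap[\rho]$, some $\gamma\in C_Z$ lies in $[\rho]\setminus T$ or in $T\setminus[\rho]$. Either way it precedes $\rho$, so the pair is aligned or crossed.

In the first model, set $\pi=\mu=p(U)$. For the second, let $U'=\xi U$, where $\xi$ is an independent random sign with mean $1-\epsilon$ and $\epsilon>0$ is small. Generate $W'\in\{-1,1\}$ from $U'$ alone, with mean $U'/\{2(1-\epsilon)\}$. Then $Z\perp\!\!\!\perp W'\mid U'$. Use $(U',Z,W')$ as the confounder and proxies, with

$$
\pi'=E\{p(U)\mid U',Z\},\qquad
\mu'=\begin{cases}E\{p(U)^2\mid U',Z\}/\pi'&\text{for an aligned pair,}\\ \pi'&\text{for a crossed pair.}\end{cases}
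$$

These functions may depend on $Z$ because $\gamma,\rho\in C_Z$. For any $f$, with $f'=E\{f(U)\mid U',Z\}$,

$$
\begin{aligned}
E\{f'\,\mathbb 1(Z=z,W'=w)\}
&=\tfrac12E\Big[f(U)\,\mathbb 1(Z=z)\Big\{1+\frac{wU'}{2(1-\epsilon)}\Big\}\Big]\\
&=\tfrac12E\{f(U)\,\mathbb 1(Z=z)(1+wU/2)\}\\
&=E\{f(U)\,\mathbb 1(Z=z,W=w)\}.
\end{aligned}
$$

Taking $f=1,p,p^2$ shows that the two models have the same observed law.

However, $\operatorname{var}\{p(U)\mid U',Z\}>0$. For an aligned pair this gives $\mu'>\pi'$, and so $E\mu'>Ep=E\mu$. For a crossed pair it gives $E(\pi'\mu')<E(p^2)=E(\pi\mu)$, while $E\pi'=E\pi$. The two values of $\psi$ therefore differ.

In all three cases the models depend continuously on $\epsilon$. At $\epsilon=0$ the joint law is strictly positive and no mechanism depends on a proxy. The matrix of each proxy given $U$ and a non-terminal history is then the nonsingular baseline matrix, and every non-terminal $P_t$ is nonsingular. These properties persist for small $\epsilon$. The models thus lie in the class in (d), and (d) fails. ∎

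### Proof of Corollary 2.3

We list the sets that satisfy (A2).

- If $C_S\cap T=\emptyset$, then $C_S\subseteq\{A,M^1\}$, and $\sigma_S=\emptyset$ works.
- If $M^0\in C_S$, then $\sigma_S$ must be $[M^0]$, and (A2) holds exactly when $C_S\subseteq\{M^0,M^1\}$.
- If $Y^1\in C_S$, then $\sigma_S$ must be $[Y^1]$, and (A2) holds exactly when $C_S=\{Y^1\}$.

Now take two disjoint such sets. If one is $\{Y^1\}$, the pair is contained in row I or II. Otherwise, since $A$ and $M^0$ never share a set, we can name the proxies so that $A\notin C_Z$ and $M^0\notin C_W$. The pair is then contained in row IV if $M^1\in C_Z$, and in row III if not. Conversely, by the list above, any pair contained in a row is admissible. Substitution verifies (R1) and (R2) for the four routes.

When $M^0$ and $M^1$ occur together, the permitted sets are $\emptyset$, $\{A\}$, $\{M^0,M^1\}$ and $\{Y^1\}$. This gives the statement about diagrams. For the target $\{M^a,Y^a\}$, which defines $E\{Y(a)\}$, the corresponding sets satisfy (A2) with $\sigma_S=\emptyset$, $\emptyset$, $[M^a]$ and $[Y^a]$ respectively. ∎

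### Proof of Theorem 2.4

For $J=1$, use the aligned construction of Case 3 with $Z$ deleted. Take $\rho$ to be the outcome mechanism and $\gamma$ the mechanism of $V_1$ in $[\rho]$. The remaining proxy enters no mechanism, so both models are allowed by every configuration.

Let $J\ge3$. If some mechanism lies in every $C_l$, use Case 1 or Case 2 with $J$ conditionally independent proxies, and with $\eta$ the posterior probability given all of them. Identity (13) and the continuity argument are unchanged.

Suppose instead that $\bigcap_lC_l=\emptyset$. Completeness at the empty history says that, for each $l$, the laws of $S_l$ given the different values of $U$ are linearly independent. The number of values of $U$ is therefore the rank of the joint table of $(S_1,S_2)$.

We use the following case of Kruskal's (1977) theorem. If a three-way array is a sum of rank-one terms, and each of the three families of factors is linearly independent, then the decomposition with that number of terms is unique up to order and scaling. Applied to $(S_1,S_2,S_3)$, it identifies the law of $U$ and the laws of these proxies given $U$, up to relabelling. The law of any other $S_l$ given $U$ follows by solving the linear system given by the table of $(S_1,S_l)$.

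Now proceed by induction along the tree of histories. Let $t=[c]\setminus\{c\}$, and suppose that the mechanisms in $t$ are identified. Then so is the law of $(U,S_1,\dots,S_J)$ given $t$. The observed law determines $E(k_c\mid S_1,\dots,S_J,t)$. Choose $l$ with $c\notin C_l$, and fix $m$ and the other proxies. Two candidates for $k_c$ differ by a function of $U$ whose conditional mean given all the proxies and $t$ is zero. By completeness of $S_l$ they coincide. Every mechanism is thus identified, under a common labelling of $U$, and (1) identifies $\psi$. ∎

### Proof of Theorem 3.1

By (2), $Eb_s^d(f)=\iint f\,dP_s\,d\nu(m_1,\dots,m_d)$. Equations (3) and (8) therefore give, for $i=1,\dots,r$,

$$
Eb_i'(fh_i)=Eb_{i-1}(fh_{i-1}),\qquad Eb_i'(q_ig)=Eb_i(q_{i+1}g). \tag{14}
$$

These hold for all $f(z,m_1,\dots,m_{d_i})$ and $g(w,m_1,\dots,m_{d_i})$ for which the terms converge absolutely.

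Expand $E\phi(h+\delta,q+\zeta)$, with $\delta_0=\zeta_{r+1}=0$. By the first identity in (14) with $f=q_i$, the terms containing no error reduce to $Eb_r(h_r)$. This equals $\psi$ by Theorem 2.1. The terms linear in $\zeta_i$ cancel by the same identity with $f=\zeta_i$. The terms linear in $\delta_i$ cancel by the second identity with $g=\delta_i$. What remains is (9).

If $\delta_i=0$ for $i\le l$ and $\zeta_i=0$ for $i>l$, every product in (9) has a zero factor. This proves Part 1.

Part 2 follows by the cross-fitting argument of Chernozhukov et al. (2018). Condition on the observations outside a fold. The average of $\phi(\tilde h,\tilde q)-\phi(h,q)$ over that fold has conditional mean (9) and conditional variance $o_p(n^{-1})$. By Chebyshev's inequality it is $o_p(n^{-1/2})$. Summing over the folds shows that $\hat\psi$ is the sample mean of $\phi(h,q)$ plus $o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎
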